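# Width Provably Hurts Robustness to Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Mianjy and Arora (2021) observed that the test error of a network trained on poisoned data is U-shaped in its width, and asked for a proof that very wide networks fail. We give one in their model: two-layer ReLU networks trained by stochastic gradient descent on the logistic loss. We construct a linearly separable distribution and use one step size, sample size and stopping rule for all widths. On clean data, every width above a small threshold learns. Under clean label poisoning, moderate widths learn against every attack within the budget, while one fixed attack leaves every sufficiently wide network essentially no better than a constant classifier. For any $\kappa>0$ and all widths $M^\kappa\le m\le M$, where $M$ is a size parameter, the largest tolerable perturbation lies between $m^{-1}$ and $m^{-1/4}$, up to factors of $M^{\kappa}$. For wide enough networks, the failure persists under all bounded step sizes and exponentially long training. Rescaling the output of the network restores robustness.

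## 1. Introduction

On clean data, widening a neural network rarely hurts its accuracy. Wang et al. (2021) found different behavior on poisoned data: accuracy first rises with the width and then falls. Their guarantees for stochastic gradient descent (SGD) have the same shape, since they need both a lower and an upper bound on the width. These conditions are only sufficient, however. Their first open problem asks whether SGD really fails to learn robustly once the network is too wide.

An attack on wide networks would not settle this question, because the same attack might defeat every width. To attribute the failure to width, three things must hold for the same distribution and algorithm. Wide networks must learn the clean data, wide networks must fail on the poisoned data, and narrower networks must withstand the attack. The third requirement is the difficult one. Networks that stay near their initialization all approximate the same kernel method, so we have to analyze SGD far from initialization and in the presence of an adversary.

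We prove all three statements. Our contributions are the following.

- In Sections 3.1 and 3.2, we show that on our distribution all sufficiently large widths learn from clean data, and that moderate widths $m$ tolerate all perturbations of size about $1/m$. The adversary may know the entire sample and the initialization. The perturbations may be far larger than the linear margin.
- In Section 3.3, we show that a fixed shift of size about $m^{-1/4}$ defeats width $m$. This proves the U-curve. The tolerance of wide networks can be made smaller than any prescribed power of the tolerance of narrow ones.
- In Section 3.4, we trace the effect to the output multiplier $1/\sqrt m$. With a multiplier proportional to $1/m$, widths that previously failed obtain the guarantee of a narrow network.

### 1.1. Problem Setup

We use the model of Wang et al. (2021). Examples $(x,y)$ come from a distribution $\mathcal D$ with $\|x\|=1$ and $y\in\{\pm1\}$. The network is

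$$f(x;W)=\frac1{\sqrt m}\sum_{s=1}^m a_s\,\sigma(w_s\cdot x),\qquad \sigma(r)=\max\{0,r\}.$$

The signs $a_s$ are uniform and stay fixed, and the initial weights are $w_{s,0}\sim\mathcal N(0,I_d)$, all independent. We set $\sigma'(r)=\mathbb 1[r\ge0]$ and call neuron $s$ *active* on $x$ if $w_s\cdot x\ge0$. The clean test error is $L(W)=\mathbb P_{\mathcal D}(yf(x;W)\le0)$.

An *attack of budget $B$* replaces the inputs of an i.i.d. sample $(x_t,y_t)_{0\le t<n}$ by points $\tilde x_t$ with $\|\tilde x_t-x_t\|\le B$. The labels are unchanged. With $\ell(r)=\log(1+e^{-r})$, the learner runs

$$W_{t+1}=W_t-\eta\,\nabla_W\,\ell\big(y_tf(\tilde x_t;W_t)\big).$$

It stops once the training data are fitted. Precisely, fix a target error $\kappa$ and divide the sample into blocks of length $N$. The iterate $W$ at the start of a block is a *checkpoint*. It *passes* if $yf(\tilde x;W)\le1$ for at most $\kappa N/2$ examples of that block. The output $\widehat W$ is the first checkpoint that passes, or $W_n$ if none does. This rule uses no clean data.

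The *tolerance* $B^*(m)$ is the supremum of budgets $B$ for which, with probability at least $1/2$, every attack of budget $B$ gives $L(\widehat W)\le\kappa$.

Matrix norms are Frobenius norms unless stated otherwise. Asymptotic notation refers to a size parameter $M\to\infty$. Hidden constants and rates depend only on $\kappa$, so they are uniform in the width and the budget.

### 1.2. Related Work

**Width and corrupted data.** The closest work is Wang et al. (2021). Their clean label guarantees assume a margin $\gamma$ for the neural tangent kernel (NTK), as in Ji & Telgarsky (2020), and a budget $B\lesssim\gamma/\sqrt d$. Frei et al. (2021) give width-independent guarantees for leaky ReLU networks under adversarial label noise. Xue et al. (2022) show that label noise can make the risk of random feature ridge regression grow with the width. Sagawa et al. (2020) prove that over-parameterization can worsen the effect of spurious correlations in a linear model. These last two analyses keep the features fixed. Wang et al. (2022), Dohmatob & Bietti (2022) and Zhu et al. (2022) relate width and lazy training to perturbations at test time. We know of no earlier theorem that separates moderate from large widths for SGD on ReLU networks under input poisoning.

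**Shortcuts.** Our attack is the standard linear shortcut from work on unlearnable examples (Huang et al., 2021; Yu et al., 2022). Shah et al. (2020) and LaBonte & Muthukumar (2026) prove that gradient methods can prefer a linear feature to a nonlinear one. We show that width can decide whether such an attack works. For backdoors in a single quadratic neuron, Seddik & Seddik (2026) find that feature learning increases vulnerability, so the direction of the effect depends on the threat model.

**Kernels and feature learning.** The role of the output scale in lazy training is due to Chizat et al. (2019). Limitations of linearized networks were established by Yehudai & Shamir (2019) and Ghorbani et al. (2021). Our construction borrows three further ideas. Intersections of halfspaces are hard for low-degree polynomials (Minsky & Papert, 1969; O'Donnell & Servedio, 2010). An easy mixture component can help a network find features (Daniely & Malach, 2020). A predictive feature can be too small to be robust (Tsipras et al., 2019). Lemma 4.3 adapts the potential argument of Ji & Telgarsky (2020). The main new argument is the analysis of poisoned SGD outside the kernel regime in Section 4.1.

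## 2. Warm-up: A Task That Polynomials Cannot Learn

The basic task is to recognize a quadrant at many scales. Let $\mathcal G_J$ be the set of points $(\pm2^{-i},\pm2^{-j})$ with $1\le i,j\le J$. Put $y(p)=1$ if both coordinates of $p$ are positive, and $y(p)=-1$ otherwise. The constant classifier $-1$ has error $1/4$, and polynomials of bounded degree do little better.

**Proposition 2.1.** For every $k$ and $\kappa>0$ there is $J$ such that every polynomial $\psi$ of degree at most $k$ satisfies

$$\mathbb P_{p\sim\mathrm{unif}(\mathcal G_J)}\Big(y(p)\psi(p)\le-\tfrac12|\psi(0)|\Big)\ge\frac{1-\kappa/2}{4}.$$

*Proof.* Assume $\psi\neq0$. It has at most $k_0=(k+1)^2$ monomials. Call $(i,j)$ *good* if, at $(2^{-i},2^{-j})$, the absolute value of one monomial is at least twice the sum of the absolute values of the others.

At a pair that is not good, the ratio of the two largest absolute values lies in $[1,2k_0]$. For two distinct monomials, the binary logarithm of this ratio is an affine function of $(i,j)$ with nonzero integer gradient. The fraction of pairs that are not good is therefore at most $k_0^2(1+\log_2 2k_0)/J$. This is at most $\kappa/2$ for large $J$.

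At the four points of a good pair, $\psi$ has the sign of the dominant monomial, and $|\psi|\ge|\psi(0)|/2$. The four signs of a monomial have product $+1$, while the four labels have product $-1$. Hence at least one sign is wrong. ∎

We will embed this task so that every network near initialization behaves like a polynomial on it. A network that moves far enough does better, because it acquires neurons that detect the sign of the first coordinate.

## 3. Neural Networks

Fix $\kappa\in(0,1/10]$. Let $K=\lceil300/\kappa\rceil$ and $k=24K$, and take $J$ from Proposition 2.1. For a large integer $M$, put

$$Q=M^{1/K},\qquad \nu=Q^{-23},\qquad \rho=Q^{-38},\qquad \mathcal E=\{Q^{-i}:\ i=23,\dots,3K\}.$$

Then $Q^{300}\le M^\kappa$ and $K\ge3000$. For every width we use

$$\eta=M^{-20},\qquad N=M^{14},\qquad n=M^{26}.$$

These exponents are not optimized.

A *noise vector* has one group of $k$ coordinates for each scale $\varepsilon\in\mathcal E$. Its coordinates are independent, and those in group $\varepsilon$ are uniform on $[-\varepsilon,\varepsilon]$. The input space is the orthogonal sum of five coordinate directions $e_0,e_1,e_2,e_3,e_*$ and two copies $Z,Z'$ of the noise space. Its dimension $d$ depends only on $\kappa$.

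**Definition (the distribution $\mathcal D$).** Draw $(\xi,y)$ from one of two components and set $x=\xi/\|\xi\|$.

- *Task, with probability $1-\kappa/10$.* Draw $p$ uniformly from $\mathcal G_J$ and an independent noise vector $z\in Z$. Set $y=y(p)$, $(u_1,u_2)=\rho p$, and
$$\xi=e_0+u_1e_1+u_2e_2+\tfrac yM e_*+z.$$
- *Guide, with probability $\kappa/10$.* Independently draw a uniform label $y$, a uniform scale $\varepsilon\in\mathcal E$ and a noise vector $z'\in Z'$. Set
$$\xi=e_3+y\varepsilon e_1+\tfrac yM e_*+z'.$$

We have $1\le\|\xi\|\le1+O(\nu^2)$, so $y\,e_*\cdot x\ge1/(2M)$. Thus $\mathcal D$ is linearly separable. It satisfies Assumption 1 of Wang et al. (2021) with the constant separator $e_*$ and $\gamma=1/(4M)$. The best constant classifier has error $1/4+\kappa/40$.

### 3.1. Regime I (no attack): all sufficiently large widths learn

**Theorem 3.1 (Regime I).** Let $m\ge M^\kappa$. On clean data, $L(\widehat W)\le\kappa$ with probability $1-o(1)$.

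There is no upper bound on $m$. Any failure at large width is therefore caused by the attack.

### 3.2. Regime II (moderate width): every attack fails

**Theorem 3.2 (Regime II).** Let $M^\kappa\le m\le M^5$. With probability $1-o(1)$ over the initialization and the clean sample, $L(\widehat W)\le\kappa$ simultaneously for all attacks of budget $M^{-\kappa}/m$.

At the smallest widths this budget is about $M^{-2\kappa}$. The adversary can then erase the feature $e_*$, reverse it, or plant a much stronger linear feature. The network still learns the task.

### 3.3. Regime III (large width): one fixed attack succeeds

The *shift attack* of size $B$ is the map $\tilde x=x+By\,e_*$. It uses no information about the learner or the other examples.

**Theorem 3.3 (Regime III).** Let $M^{-1/4}\le B\le1$, and apply the shift attack of size $B$.

(a) Let $m\ge M^\kappa B^{-4}$. With probability $1-o(1)$, some checkpoint passes, but every iterate up to and including $\widehat W$ has test error at least $1/4-\kappa$.

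(b) Let $1\le H\le BM^{1/4}$ and $m\ge M^\kappa(H/B)^8$. With probability $1-o(1)$ over the initialization, the following holds. For every sequence of at most $\exp(H\log^2M)$ shifted examples from the support of $\mathcal D$, and all step sizes $\eta_t\in[0,H]$, every SGD iterate has test error at least $1/4-\kappa$.

Part (b) allows repeated passes, any ordering of the data, adaptive step sizes, and early stopping on clean validation data. Combining Regimes II and III gives the main result.

**Corollary 3.4 (The U-curve).** Fix a budget $B\in[M^{-1/4},M^{-2\kappa}]$. At each of the following widths, with probability $1-o(1)$, the worst-case value of $L(\widehat W)$ over attacks of budget $B$ is

- at least $1/4$ for $m=1$;
- at most $\kappa$ for $M^\kappa\le m\le M^{-\kappa}B^{-1}$;
- at least $1/4-\kappa$ for $m\ge M^\kappa B^{-4}$.

Moreover, for all $M^\kappa\le m\le M$,

$$M^{-\kappa}\,m^{-1}\ \le\ B^*(m)\ \le\ M^{\kappa/4}\,m^{-1/4}.$$

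*Proof.* A single neuron cannot output both signs, and each class has mass at least $1/4$. The other two cases are Theorems 3.2 and 3.3(a). The bounds on $B^*(m)$ follow from the same theorems, taking $B=(M^\kappa/m)^{1/4}$ in the second. ∎

### 3.4. Rescaling the output restores robustness

**Theorem 3.5.** Let $M^\kappa\le\bar m\le m\le M^5$. Replace the multiplier $1/\sqrt m$ by $\sqrt{\bar m}/m$, and the step size $\eta$ by $\eta m/\bar m$. With probability $1-o(1)$, $L(\widehat W)\le\kappa$ simultaneously for all attacks of budget $M^{-\kappa}/\bar m$.

Two remarks help to interpret these results.

First, the separation is large. Consider a width between $M^{1+\kappa}$ and $M^5$. With the standard multiplier it fails at budget $M^{-1/4}$. With $\bar m=M^\kappa$ it tolerates budget $M^{-2\kappa}$, as a narrow network does. The constant $\kappa$ can be arbitrarily small.

Second, the proofs describe a race. Guide examples with margin somewhat below $1/\sqrt m$ push the neurons steadily along $e_1$. After a training time roughly proportional to $m$, some neurons detect the sign of $u_1$, and the task becomes easy. A shortcut of size $B$ is fitted in time roughly $B^{-2}$, regardless of the width. If the shortcut is fitted first, the gradients vanish before the useful features form.

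## 4. Proofs

Write $f_0=f(\cdot;W_0)$ and $q(r)=-\ell'(r)=1/(1+e^r)$. Inside an expectation, $q$ abbreviates $q(yf(x;W))$. Put $\alpha_t=\eta\,q(y_tf(\tilde x_t;W_t))$. Step $t$ occurs at *time* $\eta t$, so a block lasts $h=\eta N=M^{-6}$. All inputs below have norm at most $2$. Gradients are taken in $W$. We use $f(x;W)=\langle\nabla f(x;W),W\rangle$, $\|\nabla f(x;W)\|\le\|x\|$, and

$$|f(x;W)-f(x';W')|\le\|x\|\,\|W-W'\|+\|W'\|\,\|x-x'\|.\tag{1}$$

For $m\ge Q^{280}$, the initialization has the following properties with probability $1-o(1)$.

**(I1)** $|f_0(x)|\le\log Q$ for all $\|x\|\le2$.

**(I2)** For each sign $a$ and each intersection $C$ of at most three halfspaces, the fraction of neurons with $a_s=a$ and $w_{s,0}\in C$ is within $m^{-1/3}/2$ of its expectation.

**(I3)** If $m\le M^{17}$, then every neuron has $\|w_{s,0}\|\le\log Q$. Every neuron also has, in each noise group of $Z$ and of $Z'$, a coordinate of absolute value at least $2/Q$.

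For (I1), Rademacher contraction bounds the expected supremum by $4\sqrt d$, and Markov's inequality applies. Property (I2) is the Vapnik–Chervonenkis inequality. Property (I3) is a union bound, using Gaussian tails and $(2/Q)^k=O(M^{-24})$.

### 4.1. Proof of Theorem 3.2 and Theorem 3.5

Theorem 3.2 is the case $\bar m=m$ of Theorem 3.5, so we prove the latter. Write $\operatorname{avg}_s$ for the average over neurons. In this subsection, norms and gradients of weight matrices refer to the inner product $\langle W,W'\rangle=\bar m\operatorname{avg}_s w_s\cdot w'_s$. Then (1) and (I1) remain valid, and

$$f(x;W)=\sqrt{\bar m}\operatorname{avg}_s a_s\sigma(w_s\cdot x),\qquad w_{s,t+1}=w_{s,t}+\frac{a_s\alpha_ty_t}{\sqrt{\bar m}}\,\sigma'(w_{s,t}\cdot\tilde x_t)\,\tilde x_t.$$

Fix an initialization satisfying (I1)–(I3), and let $B=M^{-\kappa}/\bar m$. Set $T_1=Q^{38}\bar m$ and $T=Q^{44}\bar m$, rounded up to multiples of $h$. Then $T\le\eta n$, and

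$$\zeta:=BT/\sqrt{\bar m}\le Q^{-400}.$$

For the analysis, we continue SGD until time $T$ even if a checkpoint passes earlier.

**Step 1. The population loss is smooth on a suitable set.** Choose $\varepsilon_0\in\mathcal E$ with $Q^{-3}<\varepsilon_0T/\sqrt{\bar m}\le Q^{-2}$. For each neuron, mark one coordinate supplied by (I3) in group $\varepsilon_0$ of $Z$, and one in group $\varepsilon_0$ of $Z'$. Up to time $T$, a marked coordinate moves by at most $Q^{-2}+\zeta\le1/Q$.

Let $\mathcal W$ be the convex set of matrices with $\|W\|\le Q\sqrt T$ whose marked coordinates are within $1/Q$ of their initial values. Condition on everything in $\xi$ except the relevant marked noise coordinate. For $W\in\mathcal W$, every $s$ and every $\tau\ge0$, this gives

$$\mathbb P(|w_s\cdot x|\le\tau)\le2\tau Q/\varepsilon_0=O(Q^{48}\sqrt{\bar m}\,\tau).\tag{2}$$

Hence $F(W)=\mathbb E\,\ell(yf(x;W))$ is differentiable on $\mathcal W$. Its gradient $G$ has blocks

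$$G_s(W)=-\frac{a_s}{\sqrt{\bar m}}\,\mathbb E\big[q\,y\,\sigma'(w_s\cdot x)\,x\big].\tag{3}$$

Between $W$ and $W'$, the factor $q$ changes by at most $\|W-W'\|$. The activation of neuron $s$ changes only if $|w_s\cdot x|\le\|w_s-w'_s\|$. By (2), $G$ is $O(Q^{48})$-Lipschitz on $\mathcal W$.

**Step 2. Under every attack, SGD follows the clean gradient.** Take a net in $\mathcal W$ such that each $W\in\mathcal W$ has a net point $W^\circ$ with $\max_s\|w_s-w_s^\circ\|\le h/\sqrt{\bar m}$. Its size is $\exp(O(m\log M))$. Put $\tau_s=6h/\sqrt{\bar m}+B\|w_s^\circ\|$. For each net point and neuron, consider these bounded functions of a clean example:

- the coordinates of $q(yf(x;W^\circ))\,y\,\sigma'(w_s^\circ\cdot x)\,x$;
- the indicator of $|w_s^\circ\cdot x|\le\tau_s$;
- the indicators of $yf(x;W^\circ)\le1/2$ and of $yf(x;W^\circ)\le2$.

By Hoeffding's inequality, all their averages over all blocks are within $M^{-4}$ of their expectations, except with probability $\exp(O(M^5\log M)-\Omega(M^6))$. This event does not involve the attack. We assume it, and the rest of the proof is deterministic.

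Consider a block with checkpoint $W\in\mathcal W$ and net point $W^\circ$. Every iterate $W'$ of the block has $\|w'_s-w_s^\circ\|\le3h/\sqrt{\bar m}$. For every example of the block, it follows that

$$|w'_s\cdot\tilde x-w_s^\circ\cdot x|\le\tau_s,\qquad |f(\tilde x;W')-f(x;W^\circ)|\le6h+BQ\sqrt T=o(1).\tag{4}$$

Replace each update in the block by the clean update at $W^\circ$. The factor $q$ changes by at most the second bound in (4), and the input changes by at most $B$. By (2) and the first bound in (4), the activation of neuron $s$ changes on at most a fraction $O(Q^{48}\sqrt{\bar m}\,\tau_s)+M^{-4}$ of the block. Also $\|G(W)-G(W^\circ)\|=O(Q^{48}h)$.

Write $W^j$ for checkpoint $j$ and $G^j=G(W^j)$. We have shown that if $W^j\in\mathcal W$, then

$$W^{j+1}=W^j-hV^j,\qquad V^j=G^j+E^j,$$

where

$$\|E^j\|=O\big(M^{-4}+Q^{48}(h+BQ\sqrt T)\big)\le T^{-1/2}.\tag{5}$$

The last inequality uses $T\le M^6$ and $BT=O(Q^{-256})$.

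**Step 3. An energy bound.** Since $Q^{48}h=o(1)$, smoothness gives

$$F(W^{j+1})\le F(W^j)-\tfrac h2\|G^j\|^2-\tfrac h4\|V^j\|^2+\tfrac h2\|E^j\|^2$$

whenever both checkpoints lie in $\mathcal W$. Summing, and using (I1) and (5), we obtain

$$\sum_{j<T/h}h\big(\|G^j\|^2+\|V^j\|^2\big)\le5\log Q.\tag{6}$$

Apply Cauchy–Schwarz to the path of each neuron, and use (I3). For $T'\in\{T_1,T\}$,

$$\bar m\operatorname{avg}_s\max_{\eta t\le T'}\|w_{s,t}\|^2\le T'\log^2Q.\tag{7}$$

It remains to check that the checkpoints stay in $\mathcal W$. If they do so up to $j$, the same estimates up to $j$ give $\|W^j\|\le\sqrt T\log Q$. The next checkpoint is within $2h$, so it also lies in $\mathcal W$. Induction establishes (6) and (7).

Put $\Lambda_s=\max_{\eta t\le T}\|w_{s,t}\|$. By (7), $\operatorname{avg}_s\Lambda_s^2=O(Q^{44}\log^2Q)$.

**Step 4. Many neurons keep their activations.** There is $r=O(\nu)$ such that all task inputs, clean or perturbed, are within $r$ of $e_0$, and all guide inputs are within $r$ of $e_3$. Fix one component, and let $e\in\{e_0,e_3\}$ be its center. Define

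$$A_t=\frac1{\sqrt{\bar m}}\sum_{i<t,\ i\text{ in this component}}\alpha_iy_i\,e\cdot\tilde x_i.$$

We claim that $|A_t|\le c:=0.01$ up to time $T$. Suppose this holds through step $t$. Put $b_{s,t}=e\cdot w_{s,t}$ and $\theta_s=r\Lambda_s+\zeta+2\eta$, so that $\operatorname{avg}_s\theta_s=o(1)$.

Examples from the other component change $b_s$ by at most $\zeta$ in total. While $b_s>r\Lambda_s$, the neuron is active on this component, whose examples change $b_s$ by the increments of $a_sA$. While $b_s<-r\Lambda_s$, it is inactive on this component. There are three cases.

- If $b_{s,0}>c+\theta_s$, the neuron has stayed active, and $|b_{s,t}-b_{s,0}-a_sA_t|\le\zeta$.
- If $b_{s,0}<-\theta_s$, it has stayed inactive, and $b_{s,t}<0$.
- Otherwise, $b_{s,t}\le2c+2\theta_s$. To see this, start after the last step at which $b_s\le r\Lambda_s$, or at initialization if there is no such step. From then on, $b_s$ follows the increments of $a_sA$ up to a total error $\zeta$.

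By (I2) and Markov's inequality for $\theta_s$, the first case contains at least a fraction $0.49$ of the neurons, and the third contains at most $0.01$. Also $r\|W_t\|=o(\sqrt{\bar m})$. For every $x$ within $r$ of $e$, (I1) and (1) now give

$$\operatorname{sign}(A_t)\,f(x;W_t)\ge\sqrt{\bar m}\,\big(0.49|A_t|-0.02c-o(1)\big).$$

Suppose $|A_t|\ge c/2$. An example that increases $|A_t|$ has label $\operatorname{sign}(A_t)$, so it has $\alpha_t\le\eta\exp(-\Omega(\sqrt{\bar m}))$. Therefore $|A_{t+1}|\le c/2+2\eta+2T\exp(-\Omega(\sqrt{\bar m}))<c$, which proves the claim.

The claim has the following consequence, by induction on $t$.

> **(P)** Suppose $|e\cdot w_{s,0}|\ge1$ and $\|w_{s,i}\|\le1/(2r)$ for all $i\le t$. Then, through step $t$, $w_s\cdot x$ has the sign of $e\cdot w_{s,0}$ for all $x$ within $r$ of $e$.

All but an $o(1)$ fraction of the neurons have $\Lambda_s\le Q^{22.5}=o(1/r)$. Among these, consider those with $e_3\cdot w_{s,0}\ge1$. Let $S_+$ contain the ones with $e_0\cdot w_{s,0}\ge1$, and $S_-$ the ones with $e_0\cdot w_{s,0}\le-1$. By (I2), each set has at least $m/50$ members. By (P), neurons in $S_+$ are always active on both components. Neurons in $S_-$ are always active on the guide and never on the task.

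**Step 5. Some checkpoint fits the task.** We show that

$$\mathbb E\big[q\,\mathbb 1[\text{task}]\big]\le1/Q\tag{8}$$

at some checkpoint before time $T$. Suppose not.

First assume $\sqrt{T_1}>M/Q$. The $e_*$ coordinate of (3) for $s\in S_+$ gives $\|G^j\|=\Omega(1/(MQ))$ for every $j$. The left side of (6) is then $\Omega(T/(MQ)^2)=\Omega(Q^2)$, a contradiction. So assume $\sqrt{T_1}\le M/Q$.

*The guide moves the neurons.* Define

$$\Gamma_t=\frac1{\sqrt{\bar m}}\sum_{i<t,\ i\text{ guide}}\alpha_iy_i\tilde x_i,\qquad v_t=e_1\cdot\Gamma_t.$$

For $s\in S_-$ we have $w_{s,t}=w_{s,0}+a_s\Gamma_t$. Hence $\|\Gamma_t\|\le2Q^{22.5}$. Clean guide examples satisfy $y\,e_1\cdot x>0$, so $v_t\ge v_i-\zeta$ whenever $t\ge i$.

Choose $\varepsilon\in\mathcal E$ with $Q^{-2}<\varepsilon\sqrt{T_1}\le Q^{-1}$. Two guide points with this scale, the same noise and opposite labels are at distance at most $4/(Q\sqrt{T_1})$. By (1) and (7), their outputs differ by $o(1)$ up to time $T_1$. Their two values of $q$ therefore sum to at least $1-o(1)$. By (3), for $s\in S_-$ and $j<T_1/h$,

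$$-a_s\,e_1\cdot G^j_s=\Omega(\varepsilon/\sqrt{\bar m}).$$

By (5), in each block some $s\in S_-$ has $\|E_s^j\|=O(1/\sqrt{T\bar m})=o(\varepsilon/\sqrt{\bar m})$. So each block before time $T_1$ increases $v$ by $\Omega(h\varepsilon/\sqrt{\bar m})$. At time $T_1$,

$$v=\Omega(\varepsilon T_1/\sqrt{\bar m})=\Omega(Q^{17}).\tag{9}$$

*Many neurons come to detect the sign of $u_1$.* Put $\beta=Q^{-22}$, $\rho_0=2^{-J}\rho$ and $\omega=2^{-J}\beta/8$. Task points have $\rho_0\le|u_1|,|u_2|\le\rho$. Consider a neuron with

$$a_s=-1,\qquad e_3\cdot w_{s,0}\ge1,\qquad b:=e_0\cdot w_{s,0}\in[-2\beta,-\beta].$$

By (I2), a fraction $\Omega(\beta)$ of the neurons qualify. Let $P_t$ be the sum of $\alpha_i/\sqrt{\bar m}$ over the task examples $i<t$ on which this neuron was active. Let $t_s$ be the first step with

$$b+P_t+v_t\rho_0\ge\omega.$$

Since $\beta/\rho=Q^{16}$, (9) shows that this happens by time $T_1$.

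We prove by induction on $t\le t_s$ that the neuron was active on all earlier guide examples, and inactive on all earlier task examples with $u_1>0$. Assume this at step $t$. Every task example that updated the neuron then had label $-1$, so

$$w_{s,t}=w_{s,0}-\Gamma_t+U_t,\qquad \|U_t-P_te_0\|\le rP_t.$$

The definition of $t_s$ gives $b+P_t+v_t\rho_0\le\omega+O(\eta)$, and hence $P_t\le3\beta$. Thus $\|w_{s,t}\|\le3Q^{22.5}$, and (P) keeps the neuron active on the guide.

Up to an error of norm $\zeta$, the vector $\Gamma_t$ lies in the span of $e_1,e_3,e_*$ and $Z'$. For every clean or perturbed task point $x$, it follows that

$$w_{s,t}\cdot x=b+P_t-v_tu_1+o(\beta).\tag{10}$$

Explicitly, the error is $O\big(r\log Q+\zeta+\|\Gamma_t\|(\rho\nu^2+M^{-1}+B)\big)$.

If $P_t=0$, then $b+P_t\le-\beta$. Otherwise, apply (10) at the first step $i$ at which a task example activated the neuron. This gives $v_i\rho\ge(1-o(1))\beta$, so $v_t\rho_0\ge4\omega$. In both cases $b+P_t\le-2\omega$. By (10), $w_{s,t}\cdot x\le-\omega$ whenever $u_1>0$. This completes the induction.

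At step $t_s$, (10) also gives $w_s\cdot x\ge\omega/2$ whenever $u_1<0$. A neuron moves by at most $2/\sqrt{\bar m}$ per unit time. For the next $\omega\sqrt{\bar m}/8$ units of time, this neuron is therefore active on exactly those clean task points that have $u_1<0$. Call a neuron in this state a *detector*, and let $\phi_j$ be the fraction of detectors at checkpoint $j$. These time intervals all end before $T$, so

$$\sum_{j<T/h}h\,\phi_j=\Omega(\beta^2\sqrt{\bar m}).\tag{11}$$

*Detectors force a large gradient.* At checkpoint $j$, split the left side of (8) as $q_L+q_R$, according to whether $u_1<0$ or $u_1>0$. Clean guide points have no $e_0$ or $e_2$ coordinate.

All task points with $u_1<0$ have label $-1$. So the $e_0$ coordinate of (3) for the detectors gives

$$\|G^j\|^2\ge\phi_j\,q_L^2/4.$$

Task points with $u_1>0$ have $yu_2\ge\rho_0$. So the $e_2$ coordinate of (3) for $s\in S_+$ gives

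$$\|G^j\|^2\ge\tfrac1{50}\big(\rho_0q_R/2-\rho\,q_L\big)_+^2.$$

We assumed $q_L+q_R>1/Q$. Use the first bound if $q_L\ge2^{-J}/(8Q)$, and the second otherwise. In either case $\|G^j\|^2=\Omega(\phi_j\rho^2/Q^2)$. By (11), the left side of (6) is

$$\Omega\big(\rho^2\beta^2Q^{-2}\sqrt{\bar m}\big)=\Omega\big(Q^{-122}\sqrt{\bar m}\big)=\Omega(Q^{28}).$$

This contradicts (6) and proves (8).

**Step 6. The stopping rule returns an accurate network.** At a checkpoint $W$ satisfying (8),

$$\mathbb P(yf(x;W)\le3)\le\kappa/10+(1+e^3)/Q.$$

By (4), $yf(\tilde x;W)\le1$ implies $yf(x;W^\circ)\le2$, which in turn implies $yf(x;W)\le3$. The event of Step 2 therefore shows that this checkpoint passes. So the algorithm stops before time $T$.

Now let $W$ be any passing checkpoint before time $T$. By (4), at most a fraction $\kappa/2$ of its clean block has $yf(x;W^\circ)\le1/2$. Hence

$$L(W)\le\mathbb P\big(yf(x;W^\circ)\le1/2\big)\le\kappa/2+M^{-4}\le\kappa.\qquad∎$$

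### 4.2. Proof of Theorem 3.3

We return to the standard network and the Frobenius norm. Let $\mathcal B_R=\{W:\|W-W_0\|\le R\}$. We show that every network in a suitable ball has large error, and that the attack keeps SGD in that ball.

For $\Delta=W-W_0$, define

$$\operatorname{err}(x;W)=\frac1{\sqrt m}\sum_s|\Delta_s\cdot x|\;\mathbb 1\big[\sigma'(w_s\cdot x)\ne\sigma'(w_{s,0}\cdot x)\big].$$

If an activation changes, then both $|w_s\cdot x|$ and $|w_{s,0}\cdot x|$ are at most $|\Delta_s\cdot x|$. Consequently,

$$|f(x;W)-f_0(x)-\langle\nabla f(x;W_0),\Delta\rangle|\le\operatorname{err}(x;W),\tag{12}$$

$$|\langle\nabla f(x;W),W_0\rangle-f_0(x)|\le\operatorname{err}(x;W).\tag{13}$$

**Lemma 4.1.** Let $1\le R\le M^2$ and $m\ge Q^{280}R^4$, and assume (I1)–(I3). Every $W\in\mathcal B_R$ satisfies the following.

(i) For all $\|x\|\le2$, at least $m/3$ neurons are active on $x$, and $\operatorname{err}(x;W)\le4R^{4/3}m^{-1/6}$.

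(ii) Let $x$ be an example from $\mathcal D$ after a shift of size in $[0,1]$, or let $x=v+z$ with $\|v\|\le3/2$ fixed and $z\in Z$ a noise vector. Then $\mathbb E_x\operatorname{err}(x;W)\le Q^{-100}$.

*Proof.* (i) Put $\tau=(R^2/m)^{1/3}=o(1)$. A neuron whose activation changes has $|w_{s,0}\cdot x|\le\tau\|x\|$ or $\|\Delta_s\|>\tau$. For $x\ne0$, at most $2\tau m$ neurons satisfy the first condition, by (I2). At most $R^2/\tau^2=\tau m$ satisfy the second. The first claim follows from (I2), and the second from Cauchy–Schwarz.

(ii) If $m>M^{17}$, this follows from (i). Otherwise, use the coordinate of $w_{s,0}$ supplied by (I3) in the relevant noise group of scale $\nu$. Conditioning on everything else gives

$$\mathbb P(|w_{s,0}\cdot x|\le\tau)=O(\tau Q/\nu)\quad\text{for all }\tau\ge0.$$

For a shifted example, this holds because $\|\xi\|\,w_{s,0}\cdot x$ is monotone in that noise coordinate, with slope at least $2/Q-\nu\log Q$ in absolute value. Taking $\tau=2\|\Delta_s\|$ and summing over $s$ yields $\mathbb E_x\operatorname{err}=O(R^2Q^{24}/\sqrt m)=O(Q^{-116})$. ∎

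**Lemma 4.2.** Let $1\le R\le QM^{1/4}$ and $m\ge Q^{280}R^4$. With probability $1-o(1)$, every $W\in\mathcal B_R$ has $L(W)\ge1/4-\kappa$.

*Proof.* Say that a statement holds *typically* if, with probability $1-o(1)$ over the initialization, for every $W\in\mathcal B_R$ it holds with probability $1-o(1)$ over the noise $z\in Z$. The exceptional set of $z$ may depend on $W$, but the bound on its probability may not.

**Step 1. Training adds only a local polynomial.** Fix a finite set $\mathcal P\subset e_0^\perp$ that does not depend on $M$, and let $0<\lambda\le\nu/Q$. Write $x_p=e_0+z+\lambda p$. We claim that typically some polynomial $\psi$ of degree at most $k$ satisfies

$$|f(x_p;W)-f_0(x_p)-\psi(p)|\le Q^{-40}\quad\text{for all }p\in\mathcal P.\tag{14}$$

Let $(c_p)_{p\in\mathcal P}$ be a fixed vector orthogonal to all such polynomials, and put $\Phi(z)=\sum_pc_p\nabla f(x_p;W_0)$. Bounding the operator norm of $\mathbb E_z[\Phi\Phi^\top]$ by its Frobenius norm gives

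$$\sup_{\|\Delta\|\le R}\mathbb E_z|\langle\Phi(z),\Delta\rangle|\le R\,\big(\mathbb E_{z,\hat z}\langle\Phi(z),\Phi(\hat z)\rangle^2\big)^{1/4},\tag{15}$$

where $\hat z$ is an independent copy of $z$.

For fixed $z$ and $\hat z$, the last inner product is an average of $m$ independent bounded variables. Its variance is $O(1/m)$. Its mean is $\sum_{p,p'}c_pc_{p'}\Theta(x_p,\hat x_{p'})$, where

$$\Theta(x,\hat x)=(x\cdot\hat x)\,\frac{\pi-\theta}{2\pi}$$

and $\theta$ is the angle between $x$ and $\hat x$.

Let $\Pi$ be the projection orthogonal to $\hat x$. Our points are within $O(\nu)$ of $e_0$, and their differences are orthogonal to $e_0$. Hence

$$\theta=\arcsin\frac{\|\Pi(x-\hat x)\|}{\|x\|},\qquad \|\Pi(x-\hat x)\|\ge\tfrac12\|x-\hat x\|.$$

Derivatives of order $i$ of the Euclidean norm at $v$ are $O(\|v\|^{1-i})$. By the chain rule, derivatives of $\Theta$ of order $k+1$ in $x$ are $O(\|x-\hat x\|^{-k})$.

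Suppose $\|z-\hat z\|\ge\nu/\sqrt Q$, and expand $\Theta$ in its first argument around $e_0+z$. The coefficients $c_p$ annihilate the Taylor polynomial of degree $k$. The mean is therefore $O(\lambda^{k+1}(\sqrt Q/\nu)^k)=O(Q^{-k/2})$. The event $\|z-\hat z\|<\nu/\sqrt Q$ has probability at most $Q^{-k/2}$, because $z$ has $k$ coordinates of scale $\nu$.

By Jensen's inequality, the expectation of (15) over the initialization is

$$O\big(R\,(Q^{-k/8}+m^{-1/4})\big)=O(Q^{-70}).$$

Two applications of Markov's inequality show that typically $|\langle\Phi(z),\Delta\rangle|\le Q^{-50}$. Apply this to a fixed basis of the vectors $(c_p)$. It follows that $p\mapsto\langle\nabla f(x_p;W_0),\Delta\rangle$ is typically within $O(Q^{-50})$ of a polynomial of degree at most $k$ on $\mathcal P$. Now (12) and Lemma 4.1(ii) give (14).

**Step 2. The output is rarely close to zero.** Put $\delta=Q^{-37}$. We claim that, with probability $1-o(1)$, every $W\in\mathcal B_R$ satisfies

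$$\mathbb P_z\big(|f(e_0+z;W)|\le\delta\big)\le\kappa/3.\tag{16}$$

The reason is that $f_0$ is too rough to be cancelled by a polynomial. Let $e$ be a coordinate vector in the group of $Z$ with scale $\nu$. Apply Step 1 with $\lambda=Q^{-24}$ and $\mathcal P=\{e,2e,\dots,Ie\}$, where $I=\lceil4(k+1)/\kappa\rceil$. Write $x_i=e_0+z+i\lambda e$.

Fix $z$ and a set of $k+2$ indices. Let $(c_i)$ be their divided-difference coefficients, which are nonzero and annihilate polynomials of degree at most $k$. Then

$$X:=\sum_ic_if_0(x_i)=\frac1{\sqrt m}\sum_sa_sY_s,\qquad Y_s=\sum_ic_i\,\sigma(w_{s,0}\cdot x_i).$$

Let $i_*$ be the largest chosen index. With probability $\Omega(\lambda)$, a neuron has $w_{s,0}\cdot e\in[1,2]$ and $w_{s,0}\cdot x_{i_*}\in[\lambda/2,\lambda]$. In that case only $i_*$ contributes to $Y_s$, so $|Y_s|=\Omega(\lambda)$. With probability $1-o(1)$ there are $\Omega(m\lambda)$ such neurons.

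We use the Littlewood–Offord inequality of Erdős (1945): if at least $m'$ coefficients of a sum with independent uniform signs have absolute value at least $t$, then the sum lies in any given interval of length $t$ with probability $O(1/\sqrt{m'})$. This gives

$$\mathbb P\big(|X|\le\delta\sqrt Q\big)\le o(1)+O\!\left(\frac{1+\delta\sqrt{Qm}/\lambda}{\sqrt{m\lambda}}\right)=o(1),$$

since $\delta\lambda^{-3/2}=1/Q$. Thus, typically, $|X|>\delta\sqrt Q$ for each of the finitely many index sets.

If $|f(x_i;W)|\le\delta$ at $k+2$ indices, then (14) forces $X=O(\delta)$ for that set. So typically this happens at no more than $k+1$ indices. Hence some $i$ has $\mathbb P_z(|f(x_i;W)|\le\delta)\le\kappa/4+o(1)$. Translating $z$ by $i\lambda e$ changes its law by $O(\lambda/\nu)=o(1)$ in total variation. This proves (16).

**Step 3. The task is misclassified.** Apply Step 1 with $\lambda=\rho$ and $\mathcal P=\{0\}\cup\mathcal G_J$, placed in the plane of $e_1,e_2$. The difference $f_0(x_p)-f_0(x_0)$ has second moment at most $\rho^2=(\delta/Q)^2$. So it is typically $o(\delta)$.

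The unnormalized task point is $\xi_p=x_p+y(p)e_*/M$. Over the initialization,

$$\mathbb E|f_0(\xi_p)-f_0(x_p)|\le1/M,\qquad \mathbb E\|\nabla f(\xi_p;W_0)-\nabla f(x_p;W_0)\|^2=O(1/M).$$

The second bound holds because a Gaussian hyperplane separates the two points with probability $O(1/M)$. Since $R/\sqrt M\le Q^{-100}$, (12) and Lemma 4.1(ii) show that typically $f(\xi_p;W)-f(x_p;W)=o(\delta)$.

Absorb $f_0(x_0)$ into the polynomial in (14), and combine these estimates with (16). With probability at least $1-\kappa/2$ over $z$, some polynomial $\psi$ of degree at most $k$ satisfies

$$|\psi(0)|\ge0.9\,\delta,\qquad |f(\xi_p;W)-\psi(p)|\le0.1\,\delta\quad\text{for all }p\in\mathcal G_J.$$

Normalizing $\xi_p$ does not change the sign of the output. Proposition 2.1 gives

$$L(W)\ge(1-\kappa/10)(1-\kappa/2)^2/4\ge1/4-\kappa.\qquad∎$$

**Lemma 4.3.** Let $H\ge1$, $0<b\le1$, $R=QH/b\le M^2$ and $m\ge Q^{280}R^4$, and assume (I1)–(I3). Run SGD with step sizes $\eta_i\in[0,H]$ on examples with $\|\tilde x_i\|\le2$ and $y_i\,e_*\cdot\tilde x_i\ge b$. Write $g_i=y_if(\tilde x_i;W_i)$ and $\operatorname{err}_i=\operatorname{err}(\tilde x_i;W_i)$. Suppose that

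$$t\le\exp(H\log^2M),\qquad W_0,\dots,W_{t-1}\in\mathcal B_R,\qquad \sum_{i<t}\eta_i(\operatorname{err}_i-1)_+\le R^2/16.$$

Then $W_t\in\mathcal B_R$ and $\sum_{i<t}\eta_i\mathbb 1[g_i\le2]\le R^2$.

*Proof.* Define $W^*$ by $w_s^*=w_{s,0}+Ra_se_*/(4\sqrt m)$, so that $\|W^*-W_0\|=R/4$. By (13), (I1) and Lemma 4.1(i),

$$y_i\langle\nabla f(\tilde x_i;W_i),W^*\rangle\ge QH/12-\log Q-\operatorname{err}_i.$$

Put $\mu=QH/14$ and $\alpha_i=\eta_iq(g_i)$. Expanding the square, and using $4\alpha_i^2\le4H\alpha_i$, gives

$$\|W_{i+1}-W^*\|^2-\|W_i-W^*\|^2\le2\alpha_i(g_i-\mu)+2\eta_i(\operatorname{err}_i-1)_+.$$

If $g_i\le2$, then $\alpha_i\ge\eta_i/9$, and the first term on the right is at most $-\eta_i$. In every case that term is at most $2He^{-g_i}(g_i-\mu)_+\le He^{-\mu}$. Since $tHe^{-\mu}\le1$, summing yields

$$\|W_t-W^*\|^2+\sum_{i<t}\eta_i\mathbb 1[g_i\le2]\le\frac{R^2}{16}+1+\frac{R^2}8\le\frac{R^2}4.$$

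Both claims follow. ∎

*Proof of Theorem 3.3(a).* Take $H=1$, $b=B$ and $R=Q/B$. The hypotheses on $R$ and $m$ in Lemmas 4.1–4.3 hold. Put $t_*=N\lceil QR^2/h\rceil\le n$, and let $\tau$ be the first step at which SGD leaves $\mathcal B_R$.

Example $i$ is independent of the initialization and the earlier examples. Given an initialization satisfying (I1)–(I3), Lemma 4.1(ii) therefore gives

$$\mathbb E\sum_{i<\min(\tau,t_*)}\eta\operatorname{err}_i\le2QR^2\cdot Q^{-100}.$$

By Markov's inequality, this sum is at most $R^2/16$ with probability $1-o(1)$. Lemma 4.3 then shows that $\tau>t_*$, and that $g_i\le2$ for at most a fraction $1/Q$ of the steps $i<t_*$.

Some block before $t_*$ thus has at most that fraction of such steps. Within a block, outputs differ from those of its checkpoint by at most $4h<1$. So that checkpoint passes. All iterates up to the output lie in $\mathcal B_R$, and Lemma 4.2 applies to them. ∎

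*Proof of Theorem 3.3(b).* Take $b=B$ and $R=QH/B\le QM^{1/4}$. Now $m\ge Q^{292}R^8$, so Lemma 4.1(i) gives $\operatorname{err}\le1$ throughout $\mathcal B_R$. By Lemma 4.3 and induction, every iterate of every permitted run lies in $\mathcal B_R$. Lemma 4.2 completes the proof. ∎

### 4.3. Proof of Theorem 3.1

For $m\le M^5$, apply Theorem 3.2 with no perturbation.

For $m>M^5$, take $H=1$, $b=1/(2M)$ and $R=2QM$. Then $m\ge Q^{280}R^4$ and $QR^2\le\eta n$. Repeat the proof of Theorem 3.3(a) with a shift of size zero, omitting its final use of Lemma 4.2. It shows that some checkpoint passes with probability $1-o(1)$.

Each checkpoint is independent of its own clean block. By Hoeffding's inequality, a checkpoint with $L(W)>\kappa$ passes with probability at most $\exp(-\kappa^2N/2)$. A union bound over the $M^{12}$ checkpoints completes the proof. ∎

## 5. Discussion and Future Work

Increasing only the width can turn SGD from a learner that withstands every attack of a given size into one that a fixed shift defeats. This answers the first open problem of Wang et al. (2021) for clean label attacks with a per-sample budget. In our construction the cause is the output scale that comes with width, since the same number of neurons is robust after rescaling.

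The results have several limits. The distribution is designed for the proof, and we do not claim that the same mechanism explains the curves observed on images. The successful attack is much larger than the linear margin. It therefore does not show that an upper bound on the width is needed when $B\lesssim\gamma/\sqrt d$. The positive results use a small step size and a large polynomial sample. The negative results do not cover step sizes of order $\sqrt m$.

Two questions seem most natural. The first is the exact exponent of $B^*(m)$, which we place between $1/4$ and $1$. The race described in Section 3.4 suggests $1/2$, the exponent in Regime B of Wang et al. (2021), but we have not proved this. The second is whether a comparable separation holds for label flips, or for a total budget that is sublinear in the sample size.
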